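# Matching upper and lower bounds on the noise-free learning curve for squared exponential Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order in its logarithm, the learning curve of a one-dimensional Gaussian process with the Squared Exponential covariance function. The $n$ inputs are uniform on $[0,1]$ and the observations are noise-free. The result is uniform in the lengthscale $\lambda$ and holds whenever $n$ and $n\lambda$ are large. The curve first decays as $\exp[-(\pi^2/2-4)(n\lambda)^2]$. Once $(n\lambda)^2$ passes about $1.85\log n$, the ends of the interval dominate and the decay becomes $n^{-1}\exp[-(\pi^2/6-5/4)(n\lambda)^2]$. When $n\lambda^2$ is no longer small, the exponent is $n$ times an explicit function of $n\lambda^2$. The upper bounds use all the training points through Jensen's formula, and the matching lower bound comes from an explicit quadrature domain.

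**Keywords:** Gaussian processes, Learning curves, Generalisation error, Bounds, Conformal mapping

## 1 Introduction

How many examples a learning system needs in order to reach a given accuracy is one of the basic questions about it. For a Gaussian process (GP) with a correct prior, the answer is contained in the learning curve $E^g(n)$, the posterior variance averaged over the test point and the $n$ training inputs. This average is rarely available in closed form, so it is usually studied through approximations and bounds.

Williams and Vivarelli (2000) bounded the curve from above by keeping one or two training points next to the test point. They compared these bounds with the eigenvalue lower bound of Opper and Vivarelli (1999). Their upper bounds were loosest for the Squared Exponential (SE) covariance function, and the lower bound was loosest at small noise. They also observed that curves for different lengthscales $\lambda$ collapse onto one another when plotted against $n\lambda$.

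In this paper we study the case in which both kinds of bound fail, namely the SE covariance function without noise. We ask what function of $n\lambda$ the curves collapse onto, and how long the collapse lasts.

For uniform inputs on $[0,1]$ we answer both questions at the level of the exponent. When $n\lambda$ is large and at most $n^{1/4}$,

$$E^g(n)=e^{O((n\lambda)^{8/5})}\Big[e^{-(\pi^2/2-4)(n\lambda)^2}+\frac1n\,e^{-(\pi^2/6-5/4)(n\lambda)^2}\Big].$$

For larger $n\lambda$, and large $n$, we obtain $-\log E^g(n)\sim n\Lambda_1(n\lambda^2)$ with $\Lambda_1$ explicit. The constant $\pi^2/2-4\approx0.93$ is far below the value $\pi^2/2\approx4.93$ for an infinite regular grid.

The paper is organised as follows. Section 2 describes the SE process through a space of entire functions. Section 3 defines the learning curve and shows why a few neighbours cannot capture it. The bounds are derived in Section 4 and combined into the main theorem in Section 5. Section 6 discusses what remains open, and three calculations are placed in the Appendices.

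## 2 Gaussian processes with the SE covariance function

Consider a zero-mean GP with covariance $\exp[-(x-x')^2/2\lambda^2]$, observed exactly at distinct points $x_1,\dots,x_n$. Its posterior variance is

$$\sigma_n^2(x)=1-\mathbf k^{\mathrm T}(x)K^{-1}\mathbf k(x),\tag{1}$$

where $K$ is the covariance matrix of the observations and $\mathbf k(x)$ contains their covariances with the value at $x$. From now on we measure distances in lengthscales. The covariance becomes $e^{-(x-x')^2/2}$ and the input space becomes $[0,L]$, with $L=1/\lambda$.

For complex $z$ we write $y=\operatorname{Im}z$, and $d^2z$ denotes area. Let $\mathcal H$ be the space of entire functions for which

$$\|f\|^2=\frac1\pi\int_{\mathbb C}|f(z)|^2e^{-2y^2}\,d^2z<\infty.\tag{2}$$

Multiplication by $e^{z^2/2}$ maps $\mathcal H$ isometrically onto the Fock space, whose reproducing kernel is $e^{z\bar w}$ (Bargmann, 1961; Steinwart et al., 2006). Hence $\mathcal H$ has reproducing kernel $e^{-(z-\bar w)^2/2}$, and

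$$|f(z)|\le\|f\|\,e^{y^2}.\tag{3}$$

Equation 1 is the squared distance from the kernel at $x$ to the span of the kernels at the $x_i$. Therefore

$$\sigma_n^2(x)=\max\big\{|f(x)|^2:\ \|f\|\le1,\ f(x_1)=\dots=f(x_n)=0\big\}.\tag{4}$$

In particular, adding training points cannot increase the variance.

## 3 Learning curve for the SE process

Let $e_n(x;J)$ be the expectation of $\sigma_n^2(x)$ when the inputs are independent and uniform on an interval $J$. The learning curve is

$$E^g(n)=\frac1L\int_0^Le_n(x;[0,L])\,dx.\tag{5}$$

We shall use three combinations of $n$ and $\lambda$:

$$\rho=n\lambda=\frac nL,\qquad\tau=n\lambda^2=\frac n{L^2},\qquad m=\min(n,\rho^2).\tag{6}$$

Thus $\rho$ is the number of points per lengthscale, and $n\tau=\rho^2$. The letter $C$ denotes a universal constant which may change from line to line. Constants implied by $O(\cdot)$ are also universal unless stated otherwise.

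Suppose that we keep only $k$ training points, chosen in any way, and that $2\sqrt{2k}\le L$. With probability at least $(1-2\lambda\sqrt{2k})^n$, no input lies within $\sqrt{2k}$ of the test point. Place the test point at $0$ and take

$$f(z)=e^{-z^2/2}\prod_i(1-z/x_i)\,e^{z/x_i},$$

where the product runs over the retained points. Since $|(1-\zeta)e^\zeta|^2\le e^{|\zeta|^2}$, on this event $\|f\|^2\le\pi^{-1}\int e^{-|z|^2/2}d^2z=2$. By Equation 4, every $k$-point upper bound on the learning curve is therefore at least

$$\tfrac12\big(1-2\lambda\sqrt{2k}\big)^n.\tag{7}$$

For small $\lambda\sqrt k$ this is $\frac12e^{-O(\rho\sqrt k)}$. We shall see that the true exponent has order $\rho^2$ when $\tau$ is small. A sharp bound must then involve at least of the order of $\rho^2$ points.

## 4 Bounds on the learning curve

Micchelli and Wahba (1981) bounded the noise-free error of any design from below by the sum of the eigenvalues of the covariance beyond the $n$-th. As $\lambda\to0$ with $\rho$ fixed, this sum tends to the spectral mass at frequencies above $\pi\rho$, which is $e^{-\pi^2\rho^2/2}$ up to a power of $\rho$. The spectral formula for an infinite grid (Künsch et al., 2005) gives the same exponent. The bound of Opper and Vivarelli (1999) vanishes with the noise. Sollich and Halees (2002) developed approximations to the curve, and Lederer et al. (2019) extended the local upper bounds to more neighbours.

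The other results known to us concern a given design. Fill-distance estimates (Madych and Nelson, 1992; Wendland, 2005) do not provide sharp constants. Yarotsky (2013) obtained exact formulas for the interpolation error.

The closest work is that of Karvonen and Suzuki (arXiv:2209.12473). Their results imply that, for fixed $\lambda$, the smallest attainable value of $\max_x\sigma_n^2(x)$ is $(16\lambda^2)^{-n}/n!$ up to a sub-exponential factor. Their constants degenerate as $\lambda\to0$. Karvonen and Oates (2026) give the bound $2(2/\lambda^2)^n/n!$ for every design, which is informative only when $n\lambda^2$ exceeds about $2e$. We know of no earlier determination of the exponent for random inputs as $n$ and $\lambda$ vary together.

Our tools are classical. Blaschke products are standard in the recovery of analytic functions (Fisher and Micchelli, 1980), and a product estimate on a strip has recently been used for the Gaussian channel (arXiv:2612.25946). Platte and Driscoll (2005) applied potential theory to Gaussian interpolation. Quadrature domains (Sakai, 1982) and their associated obstacle problems are familiar from Coulomb gases (Hedenmalm and Makarov, 2013). The dominance of rare, depleted regions in a Poisson average is the mechanism of Lifshitz tails (Donsker and Varadhan, 1975).

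All the bounds below make three assumptions:

i. the inputs are independent and uniform on an interval;

ii. the covariance function is the SE, with known lengthscale;

iii. the observations are noise-free.

### 4.1 The exponents $\Lambda_1$ and $\Lambda_2$

Let $I_1$ be the set of positive integers and $I_2$ the set of odd positive integers. The index $j=1$ will correspond to a test point at an end of the interval, and $j=2$ to one at its centre. Put

$$S_j(w)=\sum_{k\in I_j}\frac{w^k}{k+2},\qquad R_j(w)=\sum_{k\in I_j}\frac{w^k}{(k+2)^2},\qquad T_j(w)=\sum_{k\in I_j}\frac{k\,w^k}{(k+2)^2},\tag{8}$$

so that $S_j=T_j+2R_j$. We define

$$\Lambda_j(\tau)=\max_{0<B<1}\left\{\log\frac{S_j(B)}{B\,T_j(B)}-\frac{R_j(B)}{j^2\tau\,S_j(B)^2}\right\},\tag{9}$$

which increases with $\tau$. We also define $c_j=j^2R_j(1)$, that is,

$$c_1=\frac{\pi^2}6-\frac54\approx0.395,\qquad c_2=\frac{\pi^2}2-4\approx0.935.\tag{10}$$

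When the argument of $S$, $R$ or $T$ is omitted, it is $B$. The following properties are proved in Appendix A.

**Lemma 1.**

(a) The maximum in Equation 9 is attained at a point where $T=j^2\tau S^2$. At this point $u=R/T$ satisfies $u\le\min(1,9\tau)$.

(b) If $\tau'\le\tau$ and $u$ corresponds to $\tau$, then $\Lambda_j(\tau)\le\Lambda_j(\tau')+(\tau/\tau'-1)u$.

(c) As $\tau\to0$, $\Lambda_j(\tau)=c_j\tau+O(\tau^2)$. As $\tau\to\infty$, $\Lambda_1(\tau)=\log(3\tau)-1+O(1/\tau)$.

### 4.2 The all-point upper bound

Let $\psi(w)=x+\sum_{k\ge1}a_kw^k$ have real coefficients with $\sum a_k^2<\infty$. Suppose that $x_i=\psi(w_i)$ with $w_i\in(-1,1)$. Let $f$ attain the maximum in Equation 4, and assume $f(x)\ne0$, since otherwise there is nothing to bound.

We apply Jensen's formula to $f\circ\psi$ on a circle of radius $r$, where $\max|w_i|<r<1$. With Equation 3 this gives

$$\log|f(x)|\le\frac1{2\pi}\int_0^{2\pi}\big(\operatorname{Im}\psi(re^{i\vartheta})\big)^2d\vartheta+\sum_i\log\frac{|w_i|}r.$$

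The first term equals $\frac12\sum a_k^2r^{2k}$. Letting $r\to1$, we obtain

$$\sigma_n^2(x)\le\exp\Big(\sum_ka_k^2\Big)\prod_{i=1}^nw_i^2.\tag{11}$$

Each training point contributes its own factor, so this bound can be averaged over the training set. The map $\psi$ need not be injective.

Fix $b\in(0,1)$, put $B=b^2$, and let $\psi_0(w)=L\,S_1(bw)/S_1(B)$. Then $\psi_0$ increases from $0$ to $L$ on $[0,b]$. It is negative on $[-b,0)$, because $S_1(w)=\int_0^1t^2w\,(1-tw)^{-1}dt$. For a test point $x=pL$ with $p\in[0,1]$, choose

$$\psi(w)=x+(1-p)\psi_0(w)-p\,\psi_0(-w).$$

The non-constant coefficients of $\psi$ are no larger in modulus than those of $\psi_0$. Hence $\sum a_k^2\le L^2R_1/S_1^2$.

For $0\le r\le b$, the image $\psi([-r,r])$ contains $[x-p\psi_0(r),\,x+(1-p)\psi_0(r)]$. This is a subinterval of $[0,L]$ of length $\psi_0(r)$. Let $w_i$ be a real preimage of $x_i$ of least modulus. Then $P(|w_i|\le r)\ge\psi_0(r)/L$, and so

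$$\mathcal E[w_i^2]\le\frac1L\int_0^br^2\psi_0'(r)\,dr=\frac{B\,T_1}{S_1}.$$

We now average Equation 11, use $L^2=n/\tau$, and optimise over $B$. This proves the following bound.

**Proposition 1.** For every $n\ge1$, $\lambda>0$ and $x\in[0,L]$,

$$e_n(x;[0,L])\le e^{-n\Lambda_1(\tau)}.\tag{12}$$

### 4.3 The upper bound away from the ends

Now let $x$ be at distance at least $\rho^2$ from both ends, and take $\psi(w)=x+2\rho S_2(w)$. This is an increasing map of $(-1,1)$ onto $\mathbb R$, and we call its inverse $\varphi$. We have $\sum a_k^2=c_2\rho^2$, and termwise integration gives

$$\int_{\mathbb R}(1-\varphi^2)\,dt=2\rho\int_{-1}^1(1-w^2)S_2'(w)\,dw=2c_2\rho.$$

On $[0,1)$ we have $(1-w^2)S_2'(w)\le1$, and hence $S_2(w)\le\operatorname{artanh}w$. The part of the integral over $|t-x|>\rho^2$ is therefore at most $4\rho(1-\tanh(\rho/2))\le8\rho e^{-\rho}$. Since $8\rho^2e^{-\rho}<5$, averaging Equation 11 gives

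$$e_n(x;[0,L])\le e^{c_2\rho^2}\Big(1-\frac1L\int_0^L(1-\varphi^2)\,dt\Big)^n\le e^{5-c_2\rho^2}.\tag{13}$$

### 4.4 The lower bound

Let $J_1=[0,L]$ and $J_2=[-L/2,L/2]$. Fix $j$, write $J=J_j$, and put the test point at $0$. We shall tilt the input distribution so that it is depleted near $0$. For the tilted inputs we then construct a function which nearly attains equality in Equation 11.

**The domain and the tilted inputs.** Let $B=b^2$ and $u$ be as in Lemma 1(a), and set

$$\kappa=\frac L{j^2S}=\rho\,\frac ST=\rho(1+2u),\qquad\psi(w)=j\kappa\,S_j(bw)=\sum_ka_kw^k.\tag{14}$$

Then $\rho\le\kappa\le3\rho$ and $\psi(b)=L/j$. The relation $T=j^2\tau S^2$ gives

$$\sum_kk\,a_k^2=n,\qquad A:=\sum_ka_k^2=nu\le9m,\qquad-n\Lambda_j(\tau)=A+n\log\frac{BT}S.\tag{15}$$

Let $\mathbb D$ be the unit disc and $\Omega=\psi(\mathbb D)$. Lemma 2 below shows that $\psi$ has an inverse $\varphi$. Define a measure on $J$, with density at most $3\rho$, by

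$$d\mu(t)=\kappa\,\frac{\varphi(t)^2}B\,dt.\tag{16}$$

We also introduce the potentials

$$p_\mu(z)=\int\log|z-t|\,d\mu(t),\qquad p_\Omega(z)=\frac1\pi\int_\Omega\log|z-\zeta|\,d^2\zeta,\qquad V=p_\Omega-p_\mu.$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** The map $\psi$ is injective on $|w|<1/b$, and $\mu$ has mass $n$. Moreover $V\ge0$ on $\mathbb C$, and

$$-2V(0)=A+2\int\log|\varphi|\,d\mu.$$

If $m\ge288$, then $\Omega$ contains $\mathbb D$.

**Lemma 3.** Let $m\ge1$, let $x_1,\dots,x_n$ be independent with law $\mu/n$, and put $N(z)=\sum_i\log|z-x_i|-p_\mu(z)$. There is a universal $C_0$ such that, with probability at least $3/4$,

$$N(z)-N(0)\le C_0m^{4/5}+C_0m^{-1/5}|z|^2\quad\text{for all }z\in\mathbb C.$$

**An entire multiplier.** Assume $m\ge288$. The function $\Phi=y^2-p_\Omega$ has Laplacian $0$ in $\Omega$ and $2$ outside it. It is therefore subharmonic on $\mathbb C$, and on $\mathbb D$ it equals $\operatorname{Re}H$ for some holomorphic $H$.

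We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that if $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial q=g$ has a solution with

$$\int|q|^2e^{-\phi}(1+|z|^2)^{-2}\,d^2z\le\int|g|^2e^{-\phi}\,d^2z.$$

Let $\chi$ be a fixed smooth cut-off function, supported in $\mathbb D$ and equal to $1$ near $0$. Take $g=e^H\bar\partial\chi$ and $\phi=2\Phi+\log|z|^2$. The right hand side is then the universal constant $\int|\bar\partial\chi|^2|z|^{-2}$. The solution $q$ is holomorphic near $0$, and the singular weight forces $q(0)=0$. Thus $h=\chi e^H-q$ is entire, with

$$|h(0)|=e^{\Phi(0)},\qquad\int|h|^2e^{-2\Phi}(1+|z|^2)^{-3}\,d^2z\le C.\tag{17}$$

**A function vanishing on the inputs.** Let $f(z)=h(z)\prod_i(z-x_i)$. Since $\Phi+p_\mu=y^2-V$, we have

$$|f|^2e^{-2y^2}=|h|^2e^{-2\Phi}\,e^{2N-2V},\qquad|f(0)|^2=e^{2N(0)-2V(0)}.$$

Suppose that $(2C_0+1)m^{-1/5}\le\eta\le1$, and work on the event of Lemma 3. We use $V\ge0$, Equation 17 and the inequality $(1+|z|^2)^3e^{-m^{-1/5}|z|^2}\le Cm^{3/5}$. Together they give

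$$\int|f|^2e^{-2y^2-\eta|z|^2}\,d^2z\le e^{2N(0)+Cm^{4/5}}.$$

The extra Gaussian factor can be removed by a dilation. Put $\theta=\sqrt{1+\eta}$ and $\tilde f(z)=f(z/\theta)\exp(-\eta z^2/2\theta^2)$. A change of variables shows that $\|\tilde f\|^2$ is $\theta^2/\pi$ times the last integral. Moreover $\tilde f(0)=f(0)$, and $\tilde f$ vanishes at the points $\theta x_i$.

Let $\tilde\sigma^2$ be the posterior variance at $0$ given observations at the points $\theta x_i$. By Equation 4 and Lemma 2,

$$\tilde\sigma^2\ge\exp\Big(A+2\int\log|\varphi|\,d\mu-Cm^{4/5}\Big).\tag{18}$$

**Returning to uniform inputs.** By Equations 14 and 16, the uniform law on $J$ has density $BT/(S\varphi^2)$ with respect to $\mu/n$. Hence

$$e_n(0;\theta J)=\Big(\frac{BT}S\Big)^n\,\mathcal E_{\mu/n}\Big[\tilde\sigma^2\prod_i\varphi(x_i)^{-2}\Big].$$

On $J$ the function $v=\varphi^2/B$ takes values in $[0,1]$, where $v\log^2v\le1-v$. The variance of $\sum_i\log\varphi(x_i)^2$ is therefore at most

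$$\kappa\int_Jv\log^2v\,dt\le\kappa\int_J(1-v)\,dt=\kappa L-n=2nu\le18m.$$

By Chebyshev's inequality, with probability at least $3/4$ this sum is at most $2\int\log|\varphi|\,d\mu+C\sqrt m$. With probability at least $1/2$, this estimate and Equation 18 both hold. The two integrals then cancel, and Equation 15 gives

$$e_n(0;\theta J)\ge\exp\big(-n\Lambda_j(\tau)-Cm^{4/5}\big).\tag{19}$$

Finally, take $\eta=(2C_0+1)m^{-1/5}$ with $m$ large, and apply Equation 19 with $L/\theta$ in place of $L$. This replaces $\tau$ by $(1+\eta)\tau$, and $m$ by a number in $[m,2m]$. By Lemma 1(a) and (b), $n\Lambda_j$ increases by at most $18\eta m=O(m^{4/5})$. We have proved the following bound.

**Proposition 2.** There are universal constants $m_0$ and $C$ such that, for $m\ge m_0$ and $j=1,2$,

$$e_n(0;J_j)\ge\exp\big(-n\Lambda_j(\tau)-Cm^{4/5}\big).\tag{20}$$

## 5 Results

### 5.1 The learning curve

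**Theorem.** Consider the SE process with lengthscale $\lambda$, observed without noise at $n$ independent uniform points of $[0,1]$. Let $\rho=n\lambda$ and $m=\min(n,\rho^2)$. There are universal constants $m_0$ and $C$ such that the following hold whenever $m\ge m_0$.

(a) If $\rho\ge n^{1/4}$, then

$$n\Lambda_1(n\lambda^2)\ \le\ -\log E^g(n)\ \le\ n\Lambda_1(n\lambda^2)+Cm^{4/5}.$$

(b) If $\rho\le n^{1/4}$, then

$$\Big|\log E^g(n)-\log\big(e^{-c_2\rho^2}+n^{-1}e^{-c_1\rho^2}\big)\Big|\le C\rho^{8/5}.$$

By Lemma 1(c) and the monotonicity of $\Lambda_1$, the main term is at least a constant multiple of $m$ in both cases. The error terms are therefore of lower order.

*Proof.* We begin with test points near an end. Let $0\le x\le L/n$. With probability at least $(1-1/n)^n\ge1/4$ no input falls in $[0,x]$, and the inputs are then uniform on $[x,L]$. Hence

$$e_n(x;[0,L])\ge\tfrac14\,e_n(0;[0,L-x]).$$

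Shortening the interval multiplies $\tau$ by $1+O(1/n)$. By Lemma 1(b), this changes $n\Lambda_1$ by $O(1)$. Integrating Proposition 2 over these test points gives

$$E^g(n)\ge\frac1n\exp\big(-n\Lambda_1(\tau)-Cm^{4/5}\big).\tag{21}$$

In case (a) we have $m\ge\sqrt n$, so $\log n=O(m^{4/5})$. Equations 12 and 21 then prove (a).

In case (b) we have $m=\rho^2$, $\tau\le1/m$ and $n\tau^2\le1$. Lemma 1(c) gives $n\Lambda_1(\tau)=c_1\rho^2+O(1)$. The test points within $\rho^2$ of an end form a fraction at most $2\rho^3/n$ of the interval. We use Equation 12 for these points and Equation 13 for the others, obtaining

$$E^g(n)\le C\big(e^{-c_2\rho^2}+\rho^3n^{-1}e^{-c_1\rho^2}\big).$$

Equation 21 matches the second term. It remains to match the first.

Fix $x\in[0,L]$ and let $s=\lceil2\rho\sqrt n\,\rceil$, which is at most $n$ when $m_0$ is large. Draw $n'=2n+2s$ points uniformly from $[x-L,x+L]$. By Hoeffding's inequality, fewer than $n$ of them fall in $[0,L]$ with probability at most $e^{-2s^2/n'}\le e^{-2\rho^2}$. Otherwise, the first $n$ which do so are independent and uniform on $[0,L]$. The remaining points cannot increase the variance, and the variance never exceeds $1$. Therefore

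$$e_{n'}(x;[x-L,x+L])\le e_n(x;[0,L])+e^{-2\rho^2}.$$

The larger design has $\rho'=n'/2L\in[\rho,\rho+3]$ points per lengthscale, and $\rho'^4/n'=O(1)$. By Proposition 2 with $j=2$ and Lemma 1(c), the left hand side is at least $\exp(-c_2\rho^2-C\rho^{8/5})$. Since $c_2<2$, the term $e^{-2\rho^2}$ is negligible for large $m_0$. Integrating over $x$ completes the proof. ∎

### 5.2 The effect of the lengthscale

The two terms in part (b) cross at $\rho^2=\log n/(c_2-c_1)$, where $c_2-c_1=\pi^2/3-11/4$. As $m\to\infty$, the theorem gives the following behaviour.

| Range | Leading behaviour of $-\log E^g(n)$ |
|---|---|
| $\rho^2\le\log n/(c_2-c_1)$ | $(\pi^2/2-4)\rho^2$ |
| $\rho^2\ge\log n/(c_2-c_1)$ and $\tau\to0$ | $(\pi^2/6-5/4)\rho^2+\log n$ |
| $\tau$ bounded away from $0$ | $n\Lambda_1(\tau)$ |

The exponent thus collapses onto a function of $n\lambda$ twice, with different constants. The first collapse ends when $(n\lambda)^2\approx1.85\log n$. The second holds for $\log n\ll(n\lambda)^2\ll n$, where the ends of the interval determine the curve.

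For fixed $\lambda$, Lemma 1(c) and Stirling's formula give

$$E^g(n)=\frac{e^{O(n^{4/5})}}{(3\lambda^2)^n\,n!},$$

with an implied constant depending on $\lambda$. This exceeds the optimal-design error of Karvonen and Suzuki by a factor $(16/3)^{n+o(n)}$. The upper half of this limiting case also follows by averaging their polynomial interpolation estimate.

### 5.3 The cost of random inputs

In the first range, random inputs need $\pi/\sqrt{\pi^2-8}\approx2.30$ times the density of an infinite grid to reach the same exponent. This loss is caused by rare configurations of the inputs.

To see this, take $\psi(w)=x+2\rho\operatorname{artanh}w$ in Equation 11. We obtain

$$\sigma_n^2(x)\le e^{\pi^2\rho^2/2}\prod_i\tanh^2\frac{x_i-x}{2\rho}.$$

Let $x=L/2$, and let $\lambda\to0$ with $\rho$ fixed. Since $\int_0^\infty\log\tanh t\,dt=-\pi^2/8$, it follows that

$$\limsup\,\mathcal E[\log\sigma_n^2(x)]\le-\pi^2\rho^2/2.$$

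The geometric mean of the variance thus decays at least as fast as the error of the grid. Its arithmetic mean has the much smaller exponent $c_2\rho^2$.

## 6 Discussion

We have found the exponent of the noise-free SE learning curve for uniform inputs on an interval, whenever $n$ and $n\lambda$ are large. The upper bound replaces a few nearest neighbours by a product with one factor for each training point. The lower bound shows that this product, with the right conformal map, loses nothing at leading order. The training sets used to prove it are depleted around the test point according to Equation 16.

Noise can only increase the posterior variance. Our lower bounds therefore hold for the error in excess of the noise variance at every noise level, and they do not vanish as the noise goes to zero. The upper bounds rely on exact observations, and the exponent when the noise decreases jointly with $1/\rho$ remains open.

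The analysis has other limitations. We have not estimated $m_0$ or $C$, and we do not claim that the power $4/5$ is optimal. The method also depends on analytic continuation in one complex variable. It does not directly cover the Modified Bessel covariance functions or higher-dimensional inputs.

## Appendix A: The exponents

In this Appendix we prove Lemma 1. Let $G(B)$ be the expression maximised in Equation 9, and put $D=BS'$. From $BR'=T$ and $BT'=D-2T$ we find

$$BG'(B)=\frac{2DR-ST}{ST}\Big(\frac T{j^2\tau S^2}-1\Big).$$

The first factor is positive, because

$$DR-ST=\frac12\sum_{k,l\in I_j}\frac{(k-l)^2B^{k+l}}{(k+2)^2(l+2)^2}\ge0.$$

Now $T/S^2\to\infty$ as $B\to0$, while $T/S^2\le1/S\to0$ as $B\to1$. So $G$ increases near $0$ and decreases near $1$. Its maximum is attained at an interior point, where $T=j^2\tau S^2$.

At that point $u\le1$, since $R\le T$. Using $S/T=1+2u$ we also have

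$$u=j^2\tau R\,(1+2u)^2\le9c_j\tau\le9\tau,\qquad\Lambda_j(\tau)=\log(1+2u)-u-\log B.\tag{22}$$

This proves (a). Evaluating the expression for $\tau'$ at the same $B$ proves (b).

For (c), note that

$$-\log(1-B)\ge S=\frac T{j^2\tau S}\ge\frac1{12\tau}.$$

Hence $1-B\le e^{-1/(12\tau)}$. The inequality $1-B^k\le\sqrt{k(1-B)}$ gives $R(1)-R(B)=O(\sqrt{1-B})$. As $\tau\to0$, Equation 22 now yields $u=c_j\tau+O(\tau^2)$ and $\Lambda_j=u+O(\tau^2)$.

For $j=1$ we have $\tau\le1/S\le3/B$, so $B=O(1/\tau)$ as $\tau\to\infty$. Up to factors $1+O(B)$, we then have $S=B/3$, $R=T=B/9$ and $\tau=1/B$. Substituting in Equation 22 gives the second expansion. ∎

## Appendix B: The domain $\Omega$

In this Appendix we prove Lemma 2.

**Injectivity.** Comparing coefficients gives

$$(1-w)S_1'(w)=2\int_0^1\frac{t(1-t)}{1-tw}\,dt,\qquad(1-w^2)S_2'(w)=2\int_0^1\frac{1-t^2}{1-t^2w^2}\,dt-1.$$

For $|\zeta|<1$ we have $\operatorname{Re}(1-\zeta)^{-1}\ge(1+|\zeta|)^{-1}$. On $\mathbb D$ the first expression therefore has positive real part. The real part of the second is at least

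$$2\int_0^1\frac{1-t^2}{1+t^2}\,dt-1=\pi-3>0.$$

The functions $\ell_1=-\log(1-w)$ and $\ell_2=\operatorname{artanh}w$ map $\mathbb D$ conformally onto convex domains. We have just shown that the derivative of $S_j\circ\ell_j^{-1}$ has positive real part. Integration along segments shows that this function is injective (the Noshiro–Warschawski argument; see Duren, 1983).

Hence $\psi$ is injective on $|w|<1/b$. The domain $\Omega$ is symmetric about the real axis and has an analytic boundary. It contains $J=\psi(W)$, where $W=[0,b]$ for $j=1$ and $W=[-b,b]$ for $j=2$.

**The quadrature identity.** For an integer $l\ge0$, the substitution $\zeta=\psi(w)$ gives

$$\frac1\pi\int_\Omega\varphi^l\,d^2\zeta=\frac1\pi\int_{\mathbb D}w^l|\psi'|^2\,d^2w=\sum_kk\,a_ka_{k+l}.$$

By Equation 14, $a_k=(\kappa/B)\int_Ww^{k+1}dw$ for every $k\ge1$. Consequently

$$\int\varphi^l\,d\mu=\frac\kappa B\int_Ww^{l+2}\psi'(w)\,dw=\sum_kk\,a_ka_{k+l}.$$

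The case $l=0$ and Equation 15 show that $\mu$ has mass $n$. Expanding in powers of $\varphi$ and taking real parts, we obtain

$$\frac1\pi\int_\Omega U\,d^2\zeta=\int U\,d\mu\tag{23}$$

for every $U$ harmonic in a neighbourhood of $\overline\Omega$.

**Positivity of $V$.** Taking $U(\zeta)=\log|z-\zeta|$ shows that $V=0$ outside $\overline\Omega$. The potential $p_\Omega$ is continuously differentiable on $\mathbb C$, and $p_\mu$ is continuous on $\mathbb C$ and smooth off $J$. Thus $V$ and its gradient vanish on $\partial\Omega$.

In $\Omega^+=\Omega\cap\{y>0\}$ the Laplacian of $V$ equals $2$, so $\partial_yV$ is harmonic there. By symmetry, $\partial_yp_\Omega$ vanishes on the real axis, while $\partial_yp_\mu\ge0$ for $y>0$. Therefore $\limsup\partial_yV\le0$ at every boundary point of $\Omega^+$.

The maximum principle gives $\partial_yV\le0$ in $\Omega^+$, and hence throughout the upper half-plane. Since $V=0$ for large $y$, we conclude that $V\ge0$ there. Symmetry and continuity extend this to $\mathbb C$.

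**The value at $0$.** Applying Equation 23 to $U(\zeta)=\log|\zeta/\varphi(\zeta)|$ gives

$$V(0)=\frac1\pi\int_{\mathbb D}\log|w|\,|\psi'|^2\,d^2w-\int\log|\varphi|\,d\mu=-\frac A2-\int\log|\varphi|\,d\mu.$$

**The size of $\Omega$.** We have $a_1^2=j^2\kappa^2B/9=nB/(9T)$. If $B\le1/2$, the inequality $k/(k+2)^2\le1/8$ gives $T\le B/4$, so $a_1^2\ge4n/9$. If $B>1/2$, then $a_1^2\ge\rho^2/18$. In both cases $a_1^2\ge m/18$.

By Koebe's theorem, $\Omega$ contains the disc of radius $a_1/4$ about $0$. This disc contains $\mathbb D$ when $m\ge288$. ∎

## Appendix C: Fluctuations of the inputs

In this Appendix we prove Lemma 3. By symmetry it is enough to take $y\ge0$. Let $\epsilon>0$.

The density of $\mu$ is at most $3\rho$, so $0\le\partial_yp_\mu\le3\pi\rho$ for $y>0$. Also $|z-x_i|\le|z+i\epsilon-x_i|$. It follows that

$$N(z)-N(0)\le3\pi\rho\epsilon+Y+\big[N(z+i\epsilon)-N(i\epsilon)\big],\qquad Y=\sum_l\log\frac{|x_l-i\epsilon|}{|x_l|}.\tag{24}$$

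Here $Y\ge0$ and $\mathcal E[Y]=p_\mu(i\epsilon)-p_\mu(0)\le3\pi\rho\epsilon$.

Let $F(t)=\#\{l:x_l\le t\}-\mu((-\infty,t])$, which vanishes outside $J$. Binomial variances give

$$\mathcal E|F(t)|\le\frac{\sqrt n}2,\qquad\mathcal E|F(t)-F(0)|\le\sqrt{3\rho|t|}.$$

Integration by parts gives $N(\zeta)=-\operatorname{Re}\int F(t)(t-\zeta)^{-1}dt$ for $\operatorname{Im}\zeta>0$.

*The case $m=n$.* Take $\epsilon=Ln^{-1/4}$, so that $\rho\epsilon=n^{3/4}$. The bracket in Equation 24 is at most $2\epsilon^{-1}\int|F|$. This bound does not depend on $z$, and its mean is at most $n^{3/4}$. Markov's inequality, applied to it and to $Y$, proves the lemma in this case.

*The case $m=\rho^2$.* Take $\epsilon=\rho^{3/5}$, so that $\rho\epsilon=m^{4/5}$. The kernel

$$\frac1{t-z-i\epsilon}-\frac1{t-i\epsilon}=\frac z{(t-z-i\epsilon)(t-i\epsilon)}$$

has integral zero over $\mathbb R$, since both poles lie in the upper half-plane. We may therefore replace $F$ by $F-F(0)$ in the bracket.

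Because $|t-z-i\epsilon|\ge\epsilon$, we have $|t-i\epsilon|\le(1+|z|/\epsilon)\,|t-z-i\epsilon|$. The bracket is thus at most

$$Q\,|z|\Big(1+\frac{|z|}\epsilon\Big)\le Q\Big(\epsilon+\frac{2|z|^2}\epsilon\Big),\qquad Q=\int_{\mathbb R}\frac{|F(t)-F(0)|}{t^2+\epsilon^2}\,dt.$$

Now $\mathcal E[Q]\le C\sqrt{\rho/\epsilon}=C\rho^{1/5}$. By Markov's inequality, with probability at least $3/4$ we have both $Y\le Cm^{4/5}$ and $Q\le C\rho^{1/5}$. On this event $Q\epsilon\le Cm^{4/5}$ and $Q/\epsilon\le Cm^{-1/5}$, as required. ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotics for the Wiener sausage. *Communications on Pure and Applied Mathematics*, 28:525–565.

Duren, P. L. (1983). *Univalent Functions.* Springer.

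Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, 47:789–801.

Hedenmalm, H. and Makarov, N. (2013). Coulomb gas ensembles and Laplacian growth. *Proceedings of the London Mathematical Society*, 106:859–907.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables.* North-Holland, third edition.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Karvonen, T. and Suzuki, Y. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

Künsch, H. R., Agrell, E. and Hamprecht, F. A. (2005). Optimal lattices for sampling. *IEEE Transactions on Information Theory*, 51:634–647.

Lederer, A., Umlauft, J. and Hirche, S. (2019). Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404.

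Madych, W. R. and Nelson, S. A. (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory*, 70:94–114.

Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, pages 329–348. Academic Press.

Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11.* MIT Press.

Platte, R. B. and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 43:750–766.

Sakai, M. (1982). *Quadrature Domains.* Lecture Notes in Mathematics 934. Springer.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 14:1393–1428.

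Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643.

*Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow* (2026). arXiv:2612.25946.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

Williams, C. K. I. and Vivarelli, F. (2000). Upper and lower bounds on the learning curve for Gaussian processes. *Machine Learning*, 40:77–102.

Yarotsky, D. (2013). Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *Journal of Approximation Theory*, 166:163–175.
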